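# A maximum principle for discontinuous or infinite-dimensional systems of flows, under terminal controllability and a sharp Dini condition

Claude

*Autonomous unpublished manuscript*

Sussmann's maximum principle for systems of flows asks for differentiability only along the reference trajectory, but it needs a finite-dimensional state space and continuous variations. We extend it to Banach spaces and to discontinuous flows, under assumptions on the end of the trajectory. Near the terminal time, the linearized flow must be invertible and controllable modulo a finite-dimensional space $Y$, with controls of size $O(\tau^{-k})$ on intervals of length $\tau$. The linearization error must have a modulus $\mu$, and infinite concatenations of corrections must be allowed. The principle then holds if $k=1$. If $k>1$ it holds, without the transversality condition, provided that $\int_0^1\mu(r)^{1/(k-1)}\,dr/r<\infty$. Continuity is needed only when $Y\neq\{0\}$, and the finite-dimensional theorem is a special case. Whenever the integral diverges there are counterexamples: a discontinuous differential equation in $\mathbb R^k$ for each integer $k\ge2$, and a system of continuous flows in Hilbert space for each real $k\ge2$.

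## 1 Introduction

The maximum principle of [1] is a statement about derivatives, but its proof must produce something that derivatives do not provide, namely a trajectory that meets the terminal constraint exactly. The classical tool for this is Brouwer's theorem. Halkin [2] showed that it yields a multiplier rule for maps that are differentiable at one point and continuous around it. The same mechanism underlies Sussmann's maximum principle for systems of flows [3, Theorem 1], whose adjoint equation involves only differentials of flow maps and therefore applies to problems such as refraction.

The versions based on generalized differentials (cf. [4], [5], [6]) weaken differentiability further. They still need finite dimension, and variations that are continuous or can be approximated by continuous maps. The versions proved by limiting arguments (cf. [7], and [8] for a comparison of the two methods) need Lipschitz-type or $C^1$ conditions around the trajectory. So does the standard theory for targets of infinite codimension in Banach spaces (cf. [9], [10]), while [11] weakens differentiability for finitely many terminal constraints. Neither continuity nor finite dimension can simply be omitted (cf. [12] and Section 7). Passing to Filippov solutions restores a form of continuity, but it changes the problem by adding competitors.

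We show here that both requirements can be traded for controllability near the terminal time, and we find how accurate the linearization must be for this to work. Let $k$, $\mu$ and $Y$ be as described above; the precise assumptions are in Section 3.

- Theorem 1 is a maximum principle on Banach manifolds, with no compactness or Lipschitz condition on the flow maps, and no continuity condition if $Y=\{0\}$. For $k>1$ it assumes the Dini condition and gives no transversality. It contains the theorem of [3], with a necessary correction to the nontriviality condition.
- Theorem 2 shows that, if moreover $Y=\{0\}$ and the reference flow can be resumed from any reachable point, the multiplier is normal and supports the entire reachable set to first order at every time before the last.
- Theorems 3 and 4 show that the Dini condition cannot be weakened when $k\ge2$. An example shows that transversality can fail when $k=2$.

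We do not treat generalized differentials, so these results do not contain those of [4], [5], [6]. We do not claim sharpness for $1<k<2$.

Several ingredients are known. Reaching a target by infinitely many corrections is familiar, for $k=1$, in connection with Petrov's condition [13]. It is also standard for parabolic equations, with errors of power type in the nonlinear case (cf. [14], [15], and especially [16]). We handle $Y$ by a Lyapunov–Perron argument, and Theorem 2 uses exact penalization. An integral of the same form as ours governs uniqueness for Volterra equations [17]. To our knowledge, the maximum principles below and the sharp threshold for their validity are new.

## 2 Preliminaries on flows, cones, and moduli

*Spaces and maps.* Throughout, $\Omega$ is a smooth manifold modeled on a real Banach space $X$. We write $\Omega^\#=\mathbb R\times\Omega$ and $X^\#=\mathbb R\times X$, call the two components the *cost* and the *state*, and identify $X$ with $\{0\}\times X$. All norms are written $|\cdot|$. Maps may be partially defined. A map is *differentiable* at a point if it is defined near that point and has a Fréchet differential there. It may be discontinuous at all other points.

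*Flows.* We use the framework of [3]. Let $E$ be a totally ordered set with first element $a$ and last element $b$. An *augmented flow* is a family of maps
$$\Phi^\#_{t,s}(x_0,x)=\big(x_0+c_{t,s}(x),\,\Phi_{t,s}(x)\big),\qquad s\le t,$$
from $\Omega^\#$ to itself, such that $\Phi^\#_{t,t}$ is the identity and $\Phi^\#_{t,s}\circ\Phi^\#_{s,r}=\Phi^\#_{t,r}$. A *system of flows* is a family $\{{}_\eta\Phi^\#\}_{\eta\in\mathcal U}$ of augmented flows. Given an initial state $\hat x$, the *reachable set* $\mathcal R_t$ consists of all the points ${}_\eta\Phi^\#_{t,a}(0,\hat x)$.

*Adjoint vectors.* Fix a reference control $\eta_*$, and let $\xi_*^\#(t)=(\xi_{*,0}(t),\xi_*(t))={}_{\eta_*}\Phi^\#_{t,a}(0,\hat x)$. When the reference map ${}_{\eta_*}\Phi^\#_{t,s}$ is differentiable at $\xi^\#_*(s)$, its differential has the form
$$M^\#_{t,s}(x_0,x)=(x_0+m_{t,s}x,\ M_{t,s}x).$$
The chain rule gives $M^\#_{t,s}M^\#_{s,r}=M^\#_{t,r}$.

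**Definition 1.** An *adjoint vector* is a pair $(\omega_0,\omega)$, with $\omega_0\in\mathbb R$ and $\omega(t)\in T^*_{\xi_*(t)}\Omega$, such that
$$\omega(s)=\omega(t)M_{t,s}-\omega_0m_{t,s}\qquad\text{whenever }s\le t.\qquad\diamond$$

Equivalently, there is a covector $p$ at $\xi^\#_*(b)$ such that
$$(-\omega_0,\omega(t))=p\,M^\#_{b,t}\qquad\text{for all }t\in E.\tag{1}$$

*Approximating cones.* The polar of a cone $C$, that is, the set of covectors that are nonpositive on $C$, is written $C^\dagger$.

**Definition 2.** A convex cone $C\subseteq T_x\Omega$ *approximates* a set $S$ at $x\in S$ if, for all $d_1,\dots,d_l\in C$, there is a map $G$ from a neighborhood of $0$ in $\mathbb R^l_+$ to $S$ such that, in a chart, $G(\theta)=x+\sum_i\theta_id_i+o(|\theta|)$. $\diamond$

A Boltyanskii approximating cone has this property with $G$ continuous.

*Moduli.* A *modulus* is a continuous nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=0$.

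**Definition 3.** For real $k>1$, a modulus $\mu$ satisfies the *Dini condition* $(D_k)$ if
$$\int_0^1\mu(r)^{1/(k-1)}\,\frac{dr}{r}<\infty .$$
By convention, every modulus satisfies $(D_1)$. $\diamond$

The condition is unchanged if $\mu$ or its argument is multiplied by a positive constant. It holds for every Hölder modulus. For a modulus equal to $|\log r|^{-\alpha}$ near $0$, with $\alpha>0$, it holds exactly when $\alpha>k-1$.

## 3 The main theorem

We are given a system of flows, an initial state $\hat x$, a target $S\subseteq\Omega$, and a reference control, such that

- **(H1)** $\xi_*(b)\in S$, and every $(x_0,x)\in\mathcal R_b$ with $x\in S$ satisfies $x_0\ge\xi_{*,0}(b)$;
- **(H2)** each reference map ${}_{\eta_*}\Phi^\#_{t,s}$ is differentiable at $\xi^\#_*(s)$.

The next assumptions concern only the end of the trajectory. We suppose that a final segment of $E$ is a real interval $J=[b',b]$, with $b'<b$, and that $\xi_*(J)$ lies in a chart, which we identify with an open subset of $X$. We are given a decomposition $X=Z\oplus Y$, with $Z$ closed and $\dim Y<\infty$. The projections of $X^\#=\mathbb R\oplus Z\oplus Y$ onto $Z$ and $Y$ are denoted by $P$ and $\Pi$. We are also given real numbers $k\ge1$, $\Lambda\ge1$ and a modulus $\mu$.

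- **(H3)** For $t\in J$, the operator $M^\#_{b,t}$ is invertible, and it and its inverse have norm at most $\Lambda$. As $t\to b$, we have $\xi^\#_*(t)\to\xi^\#_*(b)$, and $M^\#_{b,t}e\to e$ for each $e\in X^\#$.

- **(H4)** For all $s<t$ in $[b',b)$ there are a normed space $U_{t,s}$, a linear map $L^\#_{t,s}:U_{t,s}\to X^\#$ of norm at most $\Lambda(t-s)$, and vectors $\rho_{t,s}(u,x)\in X^\#$, defined when $N=|x|+|u|\le1/\Lambda$, such that
$$|\rho_{t,s}(u,x)|\le(t-s)\,N\mu(N).$$
For these $u$ and $x$, if $\xi^\#_*(s)+(x_0,x)\in\mathcal R_s$, then
$$\xi^\#_*(t)+M^\#_{t,s}(x_0,x)+L^\#_{t,s}u+\rho_{t,s}(u,x)\in\mathcal R_t .$$
We say that the second point comes from the first by a *correction* over $[s,t]$.

- **(H5)** For the same $s,t$ there is a map $Q_{t,s}:Z\to U_{t,s}$ such that
$$PM^\#_{b,t}L^\#_{t,s}Q_{t,s}(z)=z,\qquad |Q_{t,s}(z)|\le\Lambda(t-s)^{-k}|z| .$$

- **(H6)** Suppose that $s_0<s_1<\cdots$ in $J$ tend to $b$, that $x^\#_0\in\mathcal R_{s_0}$, and that each $x^\#_{j+1}$ comes from $x^\#_j$ by a correction over $[s_j,s_{j+1}]$. If the points $x^\#_j$ converge in $\Omega^\#$, their limit belongs to $\mathcal R_b$.

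- **(H7)** $\mu$ satisfies $(D_k)$.

For differential equations, Section 5 derives (H3)–(H6) from a first-order expansion and a Kalman rank condition. We write $\Sigma_{t,s}=M^\#_{b,t}L^\#_{t,s}U_{t,s}$, a linear subspace of $X^\#$.

An *impulse* is a pair $(v^\#,t)$ with $t<b$ and $v^\#\in T_{\xi^\#_*(t)}\Omega^\#$. Its *transport* is the vector $M^\#_{b,t}v^\#$.

**Definition 4.** A set $\mathcal V$ of impulses is *variational* if, for every $s\in[b',b)$ and all $(v^\#_1,t_1),\dots,(v^\#_l,t_l)\in\mathcal V$ with $t_i\le s$, there is a map $F$ from a neighborhood of $0$ in $\mathbb R^l_+$ to $\mathcal R_s$ such that
$$F(\varepsilon)=\xi^\#_*(s)+\sum_i\varepsilon_iM^\#_{s,t_i}v_i^\#+o(|\varepsilon|).\qquad\diamond$$

The remaining assumptions are these.

- **(H8)** $\mathcal V$ is variational. If $\dim X=\infty$, then for some $s<t$ in $[b',b)$ the space $\Sigma_{t,s}$ lies in the closed convex cone generated by the transports of the members of $\mathcal V$ with times at most $t$.
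- **(H9)** $C$ approximates $S$ at $\xi_*(b)$. If $k>1$, then $C=\{0\}$.
- **(H10)** If $Y\ne\{0\}$, the maps $\rho_{t,s}$ and $Q_{t,s}$ are continuous, and the maps $G$ and $F$ of Definitions 2 and 4 can be chosen continuous.

The second part of (H8) holds, for instance, if $\mathcal V$ contains the impulses $(L^\#_{t,s}u,t)$, $u\in U_{t,s}$, for one interval $[s,t]$.

**Theorem 1.** *Assume (H1)–(H10). Then there is an adjoint vector $(\omega_0,\omega)$ such that*

1. *$\omega_0\ge0$;*
2. *$(\omega_0,\omega(t))\ne(0,0)$ whenever $M_{b,t}$ has dense range, and in particular for all $t\in J$;*
3. *$\langle\omega(t),v\rangle-\omega_0v_0\le0$ for all $((v_0,v),t)\in\mathcal V$;*
4. *$-\omega(b)\in C^\dagger$.*

*Remark 1.* To recover [3, Theorem 1], attach a real interval after the terminal time of that theorem, and extend every flow to it by the identity, at zero cost. Then (H1)–(H10) hold with $Y=X$, $U_{t,s}=\{0\}$, $\rho_{t,s}=0$, $\mu=0$ and $k=1$.

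Nontriviality is asserted in [3] for all $t$, but some restriction is necessary. Take $E=\{0,1,2\}$, $\Omega=\mathcal U=\mathbb R$, $\hat x=0$, $S=\{0\}$, and
$${}_\eta\Phi^\#_{1,0}(x_0,x)=(x_0,x+\eta),\qquad{}_\eta\Phi^\#_{2,1}(x_0,x)=(x_0+x,x^2).$$
Only $\eta=0$ is feasible. The impulses $((0,\pm1),1)$ force $\omega(1)=0$, and the adjoint equation then gives $\omega_0=0$.

*Forecasts.* We prepare the proof under (H1)–(H7) alone. After changing $\Lambda$ and rescaling $\mu$, we may use the equivalent norm $|e|=\max(|e_0|,|Pe|,|\Pi e|)$ on $X^\#$. Here and below, $e_0$ and $e'$ are the cost and state components of $e$. Put $\nu(r)=\Lambda^2\mu(\Lambda r)$, and fix $b''\in[b',b)$ with $(\Lambda^3+1)(b-b'')\le1$.

For $t\in J$, the *forecast* of a point $x^\#$ whose state lies in the chart is
$$\pi_t(x^\#)=M^\#_{b,t}\big(x^\#-\xi^\#_*(t)\big).$$
Let $\mathcal E_t$ be the set of forecasts of points of $\mathcal R_t$. Let $s<t<b$, $\tau=t-s$ and $z\in Z$. The correction with $u=Q_{t,s}(z)$ changes a forecast $e\in\mathcal E_s$ into $e+H_{t,s}(z,e')\in\mathcal E_t$, where
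$$H_{t,s}(z,e')=M^\#_{b,t}\Big(L^\#_{t,s}u+\rho_{t,s}\big(u,M_{b,s}^{-1}e'\big)\Big).$$
If $|e'|+\tau^{-k}|z|\le N\le\Lambda^{-2}$, then (H3)–(H5) show that this is defined, and that
$$|PH_{t,s}(z,e')-z|\le\tau N\nu(N),\qquad |H_{t,s}(z,e')|\le\Lambda^3\tau^{1-k}|z|+\tau N\nu(N).\tag{2}$$

The first lemma divides the remaining time among infinitely many corrections. It is the only place where the Dini condition is used.

**Lemma 1.** *For each $T\in(0,1]$ there is $\bar R>0$ with the following property. Let $0<R\le\bar R$ and $0\le\beta\le\bar R$ satisfy*
$$6\beta\nu(3\beta)\le R\ \text{ if }k=1,\qquad\beta=0\ \text{ if }k>1.\tag{3}$$
*Then there are positive numbers $\tau_j$ and $R=R_0\ge R_1\ge\cdots$ such that $\sum_{j\ge0}\tau_j=T$, $\tau_0\ge T/4$, and the numbers $N_j=\beta+2R_j$ satisfy*
$$N_j\le\Lambda^{-2},\qquad N_j\nu(N_j)\le R_j,\qquad\tau_jN_j\nu(N_j)\le\tau_{j+1}^kR_{j+1}.\tag{4}$$

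*Proof.* Take $\bar R$ so small that $3\bar R\le\Lambda^{-2}$ and $6\nu(3\bar R)\le1$.

If $k=1$, let $R_j=R$ and $\tau_j=2^{-j-1}T$. Since $N_j\le3\max(\beta,R)$, we have $N_j\nu(N_j)\le R/2$, which gives (4).

If $k>1$, let $R_j=2^{-j}R$ and $a_j=\big(2^{k+2}\nu(2R_j)\big)^{1/(k-1)}$. By monotonicity,
$$\sum_ja_j\le\frac1{\log2}\int_0^{4R}\big(2^{k+2}\nu(r)\big)^{1/(k-1)}\frac{dr}r .$$
By (H7), this is at most $T/4$ if $\bar R$ is small enough. Define
$$\tau_0=a_0+\frac T2-\sum_ja_j,\qquad\tau_{j+1}=\frac{\tau_j}2+a_{j+1}.$$
Then $\sum_j\tau_j=T$, $\tau_0\ge T/4$, $\tau_j\ge a_j$ and $\tau_{j+1}\ge\tau_j/2$. Hence $N_j\nu(N_j)\le2^{-k-1}\tau_j^{k-1}R_j$, and (4) follows. $\diamond$

Let $D$ be the closed unit ball of $Y$. If $k=1$, let $S'$ be the set of $y\in X$ such that $\xi_*(b)+y$ is a point of $S$ in the chart. If $k>1$, let $S'=\{0\}$.

**Lemma 2.** *Let $s\in[b'',b)$, $T=b-s$ and $\gamma=(T/4)^k$, and let $R,\beta$ be as in Lemma 1. Suppose that $Y=\{0\}$, or that all the maps $\rho$ and $Q$ in (H4) and (H5) are continuous. Let $e:D\to\mathcal E_s$ and $y:D\to S'$ be continuous maps such that, for all $\zeta\in D$,*
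$$|y(\zeta)|\le\beta,\qquad|P(e(\zeta)-y(\zeta))|\le\gamma R,\qquad|\Pi(e(\zeta)-y(\zeta))-2R\zeta|\le R.\tag{5}$$
*Then $e_0(\zeta)\ge-R$ for some $\zeta\in D$.*

*Proof.* Take the sequences of Lemma 1, and put $s_0=s$, $s_{j+1}=s_j+\tau_j$. At each stage, the $Z$ component of the error will be computed forwards, and the $Y$ component will be guessed. The set
$$\mathcal K=D\times\prod_{j\ge0}\{w_j\in Y:|w_j|\le R_j\}$$
is convex, and compact in the product topology. Given $(\zeta,(w_j))\in\mathcal K$, define
$$z_0=P(e(\zeta)-y(\zeta)),\qquad h_j=H_{s_{j+1},s_j}\big(-z_j,\ y(\zeta)+z_j+w_j\big),\qquad z_{j+1}=z_j+Ph_j .$$
We claim that these vectors are defined, and that
$$|z_j|\le\tau_j^kR_j,\qquad|h_j|\le(\Lambda^3+1)\tau_jR_j.\tag{6}$$
The bound on $z_0$ follows from (5). If the bound on $z_j$ holds, then $|y(\zeta)+z_j+w_j|+\tau_j^{-k}|z_j|\le N_j$. So (2) and (4) give the bounds on $h_j$ and $z_{j+1}$. This proves (6), and the choice of $b''$ yields
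$$\sum_{i\ge j}|h_i|\le R_j.\tag{7}$$

Now set
$$\tilde\zeta=\zeta-\frac{\Pi(e(\zeta)-y(\zeta))-w_0}{2R},\qquad\tilde w_j=-\sum_{i\ge j}\Pi h_i .$$
By (5) and (7), this defines a map of $\mathcal K$ into itself. If $Y=\{0\}$, then $\mathcal K$ is a single point, which is fixed. Otherwise each $h_i$ is continuous on $\mathcal K$, and the series converge uniformly by (6). The Schauder–Tychonoff theorem then gives a fixed point.

At a fixed point, $w_0=\Pi(e(\zeta)-y(\zeta))$ and $w_{j+1}=w_j+\Pi h_j$. Hence the vector $e^j=e(\zeta)+\sum_{i<j}h_i$ has state component $y(\zeta)+z_j+w_j$. By induction, the $e^j$ are the forecasts of points $x^\#_j\in\mathcal R_{s_j}$, each of which comes from the preceding one by a correction.

We have $z_j\to0$ by (6), and $w_j\to0$ because the $w_j$ are tails of a convergent series. So $e^j\to e^\infty=(e_0(\zeta)+\theta,\ y(\zeta))$, where $|\theta|\le R$ by (7). By (H3),
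$$\big|x^\#_j-\xi^\#_*(s_j)-e^\infty\big|\le\Lambda\big|e^j-M^\#_{b,s_j}e^\infty\big|\to0 .$$
Thus $x_j^\#\to\xi^\#_*(b)+e^\infty$, and this point lies in $\mathcal R_b$ by (H6). Its state is in $S$, so (H1) gives $e_0(\zeta)+\theta\ge0$. $\diamond$

*Proof of Theorem 1.* For $s\in[b'',b)$, let $K_s\subseteq X^\#$ be the closed convex cone generated by $(1,0)$, by $\{0\}\times(-C)$, and by the transports of the members of $\mathcal V$ with times at most $s$. We claim that $K_s\ne X^\#$.

Suppose that $K_s=X^\#$, and let $\gamma\le1/4$ be as in Lemma 2. Choose a simplex in $Y$ that contains $D$; it is a point if $Y=\{0\}$. For each vertex $\zeta$, approximate $(-2,2\zeta)$ within $\gamma/2$ by a finite nonnegative combination of generators of $K_s$. Barycentric interpolation then gives transports $g_i$ of finitely many impulses, vectors $d_i\in C$, and nonnegative affine functions $\alpha,\lambda_i,\lambda_i'$ on $D$, such that
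$$\Big|\sum_i\lambda_i(\zeta)g_i+\Big(\alpha(\zeta),-\sum_i\lambda'_i(\zeta)d_i\Big)-(-2,2\zeta)\Big|\le\frac\gamma2\qquad(\zeta\in D).$$
Let $F$ and $G$ be the corresponding maps of Definitions 4 and 2. For small $R>0$, put
$$e(\zeta)=\pi_s\big(F(R\lambda(\zeta))\big),\qquad y(\zeta)=G(R\lambda'(\zeta))-\xi_*(b),$$
where we take $y=0$ if $k>1$. These maps are continuous, either by (H10) or because $D$ is a point. For small $R$,
$$\big|e(\zeta)-y(\zeta)-R\,(-2-\alpha(\zeta),\,2\zeta)\big|\le\gamma R\qquad(\zeta\in D).$$
The number $\beta=\sup_D|y|$ is $O(R)$, so (3) and (5) hold for small $R$. But $e_0(\zeta)\le-2R+\gamma R<-R$ for every $\zeta$. This contradicts Lemma 2 and proves the claim.

By the Hahn–Banach theorem, the set of unit covectors in $K_s^\dagger$ is nonempty. These sets are closed, and they decrease as $s$ increases. For $s$ near $b$ they lie in a fixed finite-dimensional space. Indeed, if $\dim X=\infty$, then by (H8) their members annihilate one fixed space $\Sigma=\Sigma_{t_1,s_1}$, and $\Sigma+(\mathbb R\times Y)=X^\#$ by (H5). Compactness therefore gives a unit covector $p$ that is nonpositive on every $K_s$.

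Define $(\omega_0,\omega)$ by (1). Evaluating $p$ on the three kinds of generators gives conclusions 1, 3 and 4. If $\omega_0=0$, then $\omega(b)\neq0$ and $\omega(t)=\omega(b)M_{b,t}$, which gives conclusion 2. $\diamond$

## 4 The fully controllable case

When $Y=\{0\}$, the proof above uses no fixed point theorem. We can then also dispense with the variational set and the approximating cone.

**Theorem 2.** *Assume (H1)–(H7) with $Y=\{0\}$. Assume also that each reference map ${}_{\eta_*}\Phi^\#_{t,s}$, where defined, carries $\mathcal R_s$ into $\mathcal R_t$. Then there is exactly one adjoint vector with $\omega_0=1$ such that, for each $t<b$, in any chart at $\xi_*(t)$,*
$$\langle\omega(t),x\rangle-x_0\le o(|x|)\qquad\text{as }x\to0,\quad\xi^\#_*(t)+(x_0,x)\in\mathcal R_t.\tag{8}$$
*If $k=1$, then also $\langle\omega(b),y\rangle\ge-o(|y|)$ as $y\to0$ with $\xi_*(b)+y\in S$.*

Thus conclusion 3 of Theorem 1 holds for every Bouligand tangent vector to $\mathcal R_t$, $t<b$. For $k=1$, the covector $-\omega(b)$ is a Fréchet normal to the arbitrary set $S$.

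*Proof.* Fix $s<t$ in $[b'',b)$. Apply Lemma 2 at time $t$, with $\beta=|y|$ and $R$ slightly larger than $\gamma^{-1}|e'-y|+6|y|\nu(3|y|)$. It shows that
$$e_0\ge-\gamma^{-1}|e'-y|-6|y|\nu(3|y|)\tag{9}$$
for all $e\in\mathcal E_t$ and $y\in S'$ with $e'$ and $y$ small enough.

Suppose that $(\theta,0)\in\Sigma_{t,s}$. By (H4), $\mathcal E_t$ contains points $\varepsilon(\theta,0)+o(\varepsilon)$ for small $\varepsilon$ of both signs. So (9), with $y=0$, gives $\theta=0$. Together with (H5), this shows that $\Sigma_{t,s}=\{(\bar\omega x,x):x\in X\}$ for a linear functional $\bar\omega$ of norm at most $\Lambda^3(t-s)^{1-k}$.

Now let $e\in\mathcal E_s$ and $y\in S'$, with $e'$ and $y$ small. The correction with $u=Q_{t,s}(y-e')$ produces a member of $\mathcal E_t$ of the form $(e_0+\bar\omega(y-e'),\,y)+o(|e'|+|y|)$. By (9),
$$e_0-\bar\omega e'+\bar\omega y\ge-o(|e'|+|y|).\tag{10}$$

The functional $\bar\omega$ does not depend on $[s,t]$. To see this, let $\bar\omega_1$ be the functional of an interval $[s_1,t_1]$ with $t_1<s$. A correction over $[s_1,t_1]$, followed by one with $u=0$ over $[t_1,s]$, shows that $\mathcal E_s$ contains points $\varepsilon(\bar\omega_1x,x)+o(\varepsilon)$ for each $x\in X$. Then (10) gives $\bar\omega_1x\ge\bar\omega x$ for all $x$, so $\bar\omega_1=\bar\omega$. Since any two compact intervals in $[b'',b)$ precede a third, all these functionals agree.

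Define the adjoint vector by (1), with $p=(-1,\bar\omega)$. Given any time $r<b$, choose $s\in[b'',b)$ with $s\ge r$. The reference flow carries a point $\xi^\#_*(r)+(x_0,x)$ of $\mathcal R_r$, with $x$ small, to a point of $\mathcal R_s$ whose forecast is $M^\#_{b,r}(x_0,x)+o(|x|)$. So (10), with $y=0$, gives (8) at time $r$. Taking $e=0$ in (10) gives the last assertion.

Finally, if an adjoint vector with $\omega_0=1$ satisfies (8), then $(-1,\omega(b))$ annihilates $\Sigma_{t,s}$. This determines $\omega(b)$, and proves uniqueness. $\diamond$

## 5 Differential equations

Consider the equation $\dot x^\#=f^\#(t,x,u)$, where $f^\#=(f_0,f)$, $x\in X$, and $u$ ranges over a subset $\mathbb U$ of a Banach space $V$. Controls are bounded and strongly measurable, and solutions are understood in the integral sense. As in [3], finitely many singular instants may be deleted from $[a,b]$ to form $E$; we require them to precede $J$. Let $k\ge1$ be an integer. We assume the following.

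- **(E1)** For each control, an everywhere defined flow whose trajectories are solutions has been selected. All solutions are admitted as competitors. (A single solution is a trajectory of a partially defined flow, so we still have a system of flows.)

- **(E2)** There is $\bar r>0$ such that, for $t\in J$ and $N=|x|+|v|\le\bar r$, we have $u_*(t)+v\in\mathbb U$ and
$$\big|f^\#(t,\xi_*(t)+x,u_*(t)+v)-f^\#(t,\xi_*(t),u_*(t))-A^\#(t)x-B^\#(t)v\big|\le N\mu(N).$$
Here $A^\#=(A_0,A)$ and $B^\#=(B_0,B)$ are bounded operators, of class $C^k$ in $t$ for the operator norm.

- **(E3)** Put $B^{[0]}=B$ and $B^{[i+1]}=\dot B^{[i]}-AB^{[i]}$. The map $(v_0,\dots,v_{k-1})\mapsto\sum_iPB^{[i]}(b)v_i$, from $V^k$ to $Z$, has a bounded linear right inverse.

For instance, (E3) holds with $k=1$ and $Y=\{0\}$ in both examples of [3], if the terminal point is off the singular axis and the controls are the heading angle and a time-rescaling factor.

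**Proposition 1.** *Assume (E1)–(E3). Then (H3)–(H6) hold, after $J$ is shortened and $\mu(r)$ is replaced by $\Lambda'\mu(\Lambda'r)$ for some constant $\Lambda'$.*

*Proof.* For the moment, let $M^\#_{t,s}$ denote the evolution operator of $\dot x^\#=A^\#x$ on $J$. Let $U_{t,s}=C([s,t],V)$, with the supremum norm, and let
$$L^\#_{t,s}v=\int_s^tM^\#_{t,\sigma}B^\#(\sigma)v(\sigma)\,d\sigma .$$
Follow the flow of $u_*+v$ from $\xi_*(s)+x$, with $N=|x|+|v|$ small. Gronwall's inequality, applied up to the first exit from the region described in (E2), shows that there is no exit and that the state stays within $O(N)$ of $\xi_*$. Variation of constants then gives (H4). With $v=0$, it also shows that $M^\#_{t,s}$ is the differential of the reference flow, and (H3) follows.

An infinite concatenation of corrections has a bounded measurable control, and its velocity differs from that of $\xi^\#_*$ by a bounded function. It therefore extends to a solution up to time $b$. This is (H6).

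The proof of (H5) is the usual estimate for fast controls (cf. [18]). The function $\Gamma(\sigma)=PM_{b,\sigma}B(\sigma)$ is of class $C^k$, and $\Gamma^{(i)}(b)=PB^{[i]}(b)$. Choose polynomials $\phi_i$ with $\int_0^1\theta^l\phi_i(\theta)\,d\theta=l!\,\delta_{il}$ for $0\le i,l<k$. Given $z\in Z$, let $(v_i)$ be its image under the right inverse in (E3), and put
$$v(s+\tau\theta)=\sum_{i<k}\tau^{-i-1}\phi_i(\theta)v_i,\qquad\tau=t-s .$$
Then $|v|=O(\tau^{-k})|z|$, and Taylor's formula gives
$$PM^\#_{b,t}L^\#_{t,s}v=\int_s^t\Gamma v\,d\sigma=\sum_{i<k}\Gamma^{(i)}(s)v_i+O(\tau)|z|=z+O(b-s)|z| .$$
If $J$ is short, this linear function of $z$ is within $1/2$ of the identity in norm. Composing $z\mapsto v$ with its inverse gives $Q_{t,s}$. $\diamond$

**Corollary 1.** *Assume (H1), (H2), (E1)–(E3) with $Y=\{0\}$, and $(D_k)$. Then the conclusions of Theorem 2 hold. Moreover, the Hamiltonian $\mathcal H(t,u)=\langle\omega(t),f(t,\xi_*(t),u)\rangle-f_0(t,\xi_*(t),u)$ satisfies $\mathcal H(t,u)\le\mathcal H(t,u_*(t))$, for almost every $t$ and every $u\in\mathbb U$ such that $f^\#(\cdot,\cdot,u)$ is continuous at the point $(t,\xi_*(t))$.*

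*Proof.* Theorem 2 applies by Proposition 1. For almost every $t$, the derivative of $\xi^\#_*$ is $f^\#(t,\xi_*(t),u_*(t))$. At such a time, using the value $u$ on $[t-\varepsilon,t]$ gives the point
$$\xi^\#_*(t)+\varepsilon\big(f^\#(t,\xi_*(t),u)-f^\#(t,\xi_*(t),u_*(t))\big)+o(\varepsilon)$$
of $\mathcal R_t$. Now apply (8). $\diamond$

## 6 A chain of integrators with one discontinuity

When the linearization is constant, we obtain an exact criterion that involves no controllability assumption.

**Theorem 3.** *Let $n\ge2$, and let $\mu$ be a modulus. Consider the problems in $\mathbb R^n$, with $E=J=[0,1]$, that satisfy (H1), (E1) and (E2) with constant $A^\#$ and $B^\#$. The following are equivalent:*

1. *each of these problems has a nonzero adjoint vector with $\omega_0\ge0$ and $\omega(t)B\equiv\omega_0B_0$;*
2. *$\mu$ satisfies $(D_n)$.*

*If $(D_n)$ fails, there is a counterexample with a one-point target that also satisfies (E3), with $k=n$ and $Y=\{0\}$.*

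*Proof.* The first paragraph of the proof of Proposition 1 gives (H2) and (H4) on the whole interval.

Assume $(D_n)$. If the pair $(A,B)$ is not controllable, choose $\bar\omega\ne0$ with $\bar\omega A^iB=0$ for all $i$, and take $\omega_0=0$, $\omega(t)=\bar\omega e^{(1-t)A}$. Otherwise (E3) holds with $k=n$ and $Y=\{0\}$, and Theorem 2 applies. For $s<t<1$, the vectors $\pm L^\#_{t,s}v$ are tangent to $\mathcal R_t$. So (8) gives $\int_s^t(\omega B-B_0)v\,d\sigma=0$ for all $v$, and hence $\omega B\equiv B_0$.

Now assume that $(D_n)$ fails. Let $\operatorname{sg}(x)=1$ for $x\ge0$ and $\operatorname{sg}(x)=-1$ for $x<0$. Consider the problem of minimizing $\int_0^1x_1\,dt$ subject to
$$\dot x_1=x_2+\operatorname{sg}(x_1)\,|u|\,\mu(|u|),\qquad\dot x_i=x_{i+1}\quad(1<i<n),\qquad\dot x_n=u,\tag{11}$$
with $|u|\le1$ and $x(0)=x(1)=0$. The reference control and trajectory are zero, and (E2) and (E3) clearly hold.

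To check (E1), note that $x_2,\dots,x_n$ do not depend on $x_1$. Start the Picard iteration for $x_1$ from the function obtained by replacing $\operatorname{sg}$ by $1$. Since $\operatorname{sg}$ is nondecreasing and right continuous, the iterates dominate every solution and decrease to a solution. There is thus a largest solution. Since solutions can be restricted and concatenated, the largest solutions form a flow.

An adjoint vector satisfies $\dot\omega_1=\omega_0$ and $\dot\omega_{i+1}=-\omega_i$ for $1\le i<n$. The required identity is $\omega_n\equiv0$, and it forces $(\omega_0,\omega)=0$. It remains to prove (H1). We show that every solution of (11) with $x(1)=0$ has $u=0$ almost everywhere.

For almost every $t$,
$$\frac d{dt}|x_1|\ge|u|\mu(|u|)-|x_2|.\tag{12}$$
This is clear where $x_1\ne0$. At almost every point where $x_1=0$ we have $\dot x_1=0$, and then both sides vanish.

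Put $q=n-1$, so that $x_2^{(q)}=u$. Integrating (12), and using $x(1)=0$, we find
$$\int_t^1|u|\mu(|u|)\,d\sigma\le\int_t^1|x_2|\,d\sigma\le\int_t^1(\sigma-t)^q|u(\sigma)|\,d\sigma .$$
Let $W(t)=\int_t^1|u|\,d\sigma$. The part of $[t,1]$ where $|u|\ge W(t)/2$ contributes at least half of this integral. Therefore
$$\tfrac12W(t)\,\mu\big(\tfrac12W(t)\big)\le\int_t^1(\sigma-t)^q|u(\sigma)|\,d\sigma.\tag{13}$$

Suppose that $w=W(0)>0$. Choose $t_0<t_1<\cdots$ with $W(t_j)=2^{-j}w$. Then $u$ vanishes almost everywhere after $\lim t_j$. Splitting the integral in (13) at these times gives
$$\mu(2^{-j-1}w)\le\sum_{l\ge0}2^{-l}(t_{j+l+1}-t_j)^q .$$
Take $q$-th roots, which are subadditive, and sum over $j$. Since $\sum_j(t_{j+l+1}-t_j)\le l+1$, we obtain
$$\sum_j\mu(2^{-j-1}w)^{1/q}\le\sum_{l\ge0}2^{-l/q}(l+1)<\infty .$$
As $\mu$ is monotone, this implies $(D_n)$, a contradiction. $\diamond$

*Remark 2.* Transversality can fail for $k=2$, even with $\mu(r)=r$. Take
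$$\dot x_1=x_2+\operatorname{sg}(x_1)x_3^2,\qquad\dot x_2=u_1,\qquad\dot x_3=u_2,\qquad|u_i|\le1,$$
with $x(0)=0$, cost $\int_0^1u_2\,dt=x_3(1)$, and target $x_1=x_2=0$. Conditions (E1)–(E3) hold along the zero trajectory, with $k=2$ and $Y=\{0\}$.

As in (12), $\frac d{dt}|x_1|\ge x_3^2-|x_2|$. If $x_2(1)=0$ and $x_3(1)\ne0$, the right side is positive near $t=1$, so $x_1(1)\ne0$. Every feasible trajectory therefore has cost zero, and the zero trajectory is optimal. Its multipliers are the multiples of $\omega_0=1$, $\omega=(0,0,1)$, and no nonzero one annihilates the target line.

## 7 Continuous flows in Hilbert space

In finite dimensions, continuity makes the Dini condition unnecessary, by Remark 1. In infinite dimensions it does not.

**Theorem 4.** *Let $k\ge2$ be real, and let $\mu$ be a modulus that violates $(D_k)$. There is a system of flows on $\ell^2$ that satisfies all of (H1)–(H10) except (H7), with $Y=C=\{0\}$, and for which the conclusion of Theorem 1 is false. All its flow maps, and the maps $\rho$, $Q$ and $F$, are continuous.*

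*Proof.* The closed unit ball of $X=\ell^2$ retracts continuously onto the unit sphere [19]. Extend such a retraction by the identity to a map $\Theta_1:X\to X$. Put $\Theta_\theta(x)=\theta\Theta_1(x/\theta)$ for $\theta>0$, and $\Theta_0(x)=x$. Then $\Theta$ is jointly continuous, and
$$|\Theta_\theta(x)|=\max(|x|,\theta),\qquad|\Theta_\theta(x)-x|\le2\theta .$$

Let $E=\{-1\}\cup[0,1]$, $J=[0,1]$, $\hat x=0$ and $S=\{0\}$. A control consists of a number $\alpha\in\mathbb R$ and a finite or infinite list of triples $(s_j,t_j,u_j)$ with
$$0\le s_0<t_0\le s_1<t_1\le\cdots<1,\qquad u_j\in X,\quad|u_j|\le1 .$$
For an infinite list we require $t_j\to1$. To the time $0$ we attach the map $(x_0,x)\mapsto(x_0+\alpha,\Theta_{\alpha^2}(x))$. To the time $t_j$ we attach the map
$$(x_0,x)\mapsto\big(x_0,\ \Theta_{\theta_j}(x+\tau_j^ku_j)\big),\qquad\tau_j=t_j-s_j,\quad\theta_j=\tfrac12\tau_j|u_j|\mu(|u_j|).$$
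The flow map from $s$ to $t$ is the chronological composition of the maps attached to times in $(s,t]$. The map attached to $t_j$ moves points by at most $(1+\mu(1))\tau_j$. So infinite compositions converge uniformly, and all flow maps are continuous.

The reference control has $\alpha=0$ and an empty list, and its flow is the identity. Conditions (H2)–(H6) hold with $\Lambda=1$, $U_{t,s}=X$, $L^\#_{t,s}u=(0,(t-s)^ku)$ and $Q_{t,s}(z)=(t-s)^{-k}z$, and the maps $\rho_{t,s}$ are continuous.

Let $\mathcal V$ consist of the impulses $((\pm1,0),0)$ and $((0,x),1/2)$, $x\in X$. By varying $\alpha$ and using a single triple $(0,1/2,u)$, we see that (H8) holds with $F$ continuous. Conclusion 3 of Theorem 1 forces $(\omega_0,\omega)=0$.

It remains to prove (H1). The cost equals $\alpha$, so it suffices to show that a control with $\alpha\ne0$ misses the target. Let $r_j$ be the norm of the state just before $t_j$. Then $r_0=\alpha^2$, and
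$$r_{j+1}\ge\max\big(r_j-\tau_j^k|u_j|,\ \theta_j\big).\tag{14}$$
Since $(D_k)$ fails, $\mu$ is positive on $(0,\infty)$. Hence every $r_j$ is positive. Put $q=k-1\ge1$, $\bar\mu=\min(\mu,1)$, and
$$\varphi(r)=\int_r^1\bar\mu(\sigma/2)^{1/q}\,\frac{d\sigma}\sigma .$$
This function is decreasing, and it tends to $+\infty$ as $r\to0$. We claim that
$$\varphi(r_{j+1})-\varphi(r_j)\le2q\tau_j.\tag{15}$$
We may suppose that $\delta=(r_j-r_{j+1})/r_{j+1}$ is positive. The left side of (15) is then at most $\bar\mu(r_j/2)^{1/q}\log(1+\delta)$.

If $|u_j|\le r_j/2$, then (14) gives $r_{j+1}\ge r_j/2$ and $\delta\le\tau_j$, and (15) follows. If $|u_j|>r_j/2$, then (14) gives
$$\delta\le\frac{\tau_j^k|u_j|}{\theta_j}\le\frac{2\tau_j^q}{\bar\mu(r_j/2)} .$$
In this case (15) follows from $\log(1+\delta)\le q\log(1+\delta^{1/q})\le q\delta^{1/q}$.

Since $\sum_j\tau_j\le1$, we conclude that $\varphi(r_j)\le\varphi(r_0)+2q$ for all $j$. The norms $r_j$ are therefore bounded away from zero, and the terminal state is not in $S$. $\diamond$

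*Remark 3.* The same construction, with $\mu(r)=r$, shows that two other features of the hypotheses are needed. If only finite lists are admitted, a control with $\alpha\ne0$ misses the target by (14), so (H6) cannot be dropped. If the map containing $\alpha$ and the impulses $(\pm1,0)$ are moved to a new last time, after $[0,1]$, the terminal state has norm at least $\alpha^2$. So controllability on an earlier interval cannot replace controllability at the end. In both cases the reference control is optimal and has no nonzero multiplier.
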